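# Optimal Coverage Accuracy of Confidence Intervals for Integral Functionals of the Density Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We find the smallest coverage error that an efficient confidence interval for a smooth integral functional of a density can have. For a functional of $k$ derivatives of an $s$–Hölder density on $\mathbb R^d$, the barrier is $n^{-(4s-8k-d)/(8k+2d)}$ for one-sided intervals and its square for two-sided intervals. One estimator, which does not use $s$, comes within any prescribed diverging factor of both barriers, and no efficient procedure reaches them. Exactly similar tests have no power against $n^{-1/2}$ alternatives.

*key words:* coverage error, higher order accuracy, kernel density estimator, minimax lower bound, similar test

*running headline:* Coverage accuracy for integral functionals

## 1 Introduction

We shall determine how accurate confidence statements about integral functionals of a density $f$ can be. Typical examples on the real line are

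$$T_1(f)=\int (f')^2,\qquad T_2(f)=\int a'(F)f^2,\qquad T_3(f)=\int f^2, \tag{1}$$

where $F$ is the distribution function. The first and third are used in bandwidth selection, and the second gives the efficacy of a rank procedure with score function $a$. All three have the form

$$T(f)=\int_{\mathbb R^d}\Lambda\big(x,F(x),(\partial^\alpha f(x))_{|\alpha|\le k}\big)\,dx. \tag{2}$$

For $d=1$ this is essentially the class studied by Levit (1978) and Giné & Mason (2008).

The first order theory is well understood. The smoothness threshold for estimation at rate $n^{-1/2}$ is $s_0=2k+d/4$ (Bickel & Ritov (1988), Birgé & Massart (1995), Laurent (1996, 1997)). Giné & Mason (2008) proved central limit theorems for kernel estimators that hold uniformly in the bandwidth. Such theorems do not say how far the resulting intervals can be trusted, or which bandwidth makes them most reliable.

For a smooth function of means the corresponding question has a classical answer. The normal approximation gives one-sided coverage errors of order $n^{-1/2}$, the studentized bootstrap gives $n^{-1}$, and iteration gives any power of $n$ (Beran (1987), Hall (1992)). We shall show that for (2) there is a barrier, and locate it exactly. For densities of smoothness $s>s_0$ set

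$$\kappa=4k+d,\qquad \rho_n=\rho_n(s)=\sqrt n\;n^{-2(s-k)/\kappa}=n^{-2(s-s_0)/\kappa}. \tag{3}$$

Our main result, Theorem 3, says that under a non-degeneracy condition *an efficient one-sided interval can have uniform coverage error $O(\varepsilon_n)$ if and only if $\varepsilon_n/\rho_n\to\infty$, and an efficient two-sided interval can if and only if $\varepsilon_n/\rho_n^2\to\infty$.* Thus each factor $n^{-1/2}$ of one-sided accuracy costs exactly $k+d/4$ derivatives. Giving up efficiency does not lower the one-sided barrier, as long as the rate $n^{-1/2}$ is kept.

The closest earlier work is of two kinds. Robinson (1995), Nishiyama & Robinson (2000, 2005) and Cattaneo *et al.* (2024) obtain Berry–Esseen bounds, Edgeworth expansions and bootstrap refinements for kernel estimators of a related quadratic functional, the density weighted average derivative. These give sufficient conditions for particular statistics. Minimax coverage error was introduced by Hall & Jing (1995) for a mean, and was studied by Calonico *et al.* (2022) within a class of Wald intervals for a regression function at a point. Our lower bounds are not restricted to a class of statistics, and our upper bounds reach every order of accuracy without a Cramér condition.

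Several ingredients are borrowed. Expanding $T$ about a pilot estimator, and perturbing a density with random signs, come from the first order papers above; see also Robins *et al.* (2008). We bound the bias with twicing kernels, as in Newey *et al.* (2004); compare Giné & Nickl (2008). Unbiased estimation of normal probabilities goes back to Kolmogorov (1950), and Lou *et al.* (2024) sample from the positive part of a signed kernel. Analytic continuation is a classical tool for similar tests (Linnik (1968)). Bei & Navjeevan (2026) find flat power for similar tests where a gradient vanishes, whereas here it occurs at regular points.

The main new ingredients are two propositions. Proposition 1 makes a sum of independent, replicated variables with unknown laws normal to any polynomial order, at negligible cost in variance. Proposition 2 bounds the derivatives of the power function of any test by its size error.

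In Section 2 we construct the estimator, and in Section 3 we prove the lower bounds. Section 4 treats the examples (1), and Section 5 the choice of bandwidth. The standard results that we use are stated in an Appendix.

## 2 An almost exactly normal pivot

Let $t=l+\beta$, with $l\ge0$ an integer and $0<\beta\le1$. We write $\|g\|_{C^t}$ for the sum of the sup norms of the derivatives of $g$ of order at most $l$ and the $\beta$–Hölder constants of those of order $l$. The sup norm is $\|g\|_{C^0}$. Let $\mathcal F(s,L)$ be the set of densities on $\mathbb R^d$ that vanish outside $[0,1]^d$ and satisfy $\|f\|_{C^s}\le L$.

The observations $X_1,\dots,X_n$ are i.i.d. with density $f$. The $L_p$ norm of a random variable is $\|\cdot\|_p$, and $G$ is standard normal with distribution function $\Phi$.

Let the index $a$ range over the multi-indices $|\alpha|\le k$ and one further symbol $*$. Put $D_\alpha g=\partial^\alpha g$, $D_*g(x)=\int_{y\le x}g(y)dy$ and $Dg=(D_ag)_a$. Then $T(g)=\int\Lambda(x,Dg(x))dx$ also makes sense for signed $g$ with compact support. Subscripts on $\Lambda$ denote derivatives in the coordinates indexed by $a$.

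**Condition I.** $\Lambda$ is infinitely differentiable, and $\Lambda(x,\cdot)=0$ for $x$ outside a bounded set.

The second requirement is harmless for integrands that vanish off the support of $f$, since they can be multiplied by a smooth cutoff. For $s>2k$ the influence function

$$\psi_f(x)=\sum_{|\alpha|\le k}(-1)^{|\alpha|}\partial^\alpha\big[\Lambda_\alpha(\cdot,Df)\big](x)+\int_{y\ge x}\Lambda_*(y,Df(y))\,dy$$

is bounded and continuous, and the derivative of $T$ at $f$ in the direction $g$ is $\int\psi_fg$. Set

$$\sigma^2(f)=\operatorname{Var}_f\psi_f(X_1),\qquad Z_n(f)=n^{-1/2}\sum_{i=1}^n\{\psi_f(X_i)-E_f\psi_f(X_1)\}.$$

We begin with a result about sums of independent variables.

**Proposition 1.** *Fix an integer $J\ge5$ and constants $c_p$, $p\ge2$. Let $Y_{ij}$, $i\le N$, $j\le J$, be independent. For each $i$ let $Y_{i1},\dots,Y_{iJ}$ have a common law, with mean $\mu_i$ and $\|Y_{ij}-\mu_i\|_p\le c_p$ for all $p$, and let $\bar Y_i$ be their average. Put*

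$$S=N^{-1/2}\sum_{i=1}^N\bar Y_i,\qquad \theta=ES,\qquad v=\operatorname{Var}S.$$

*For every $\tau>0$ there is a randomized statistic $S^*$, computed from $(Y_{ij})$ and $\tau$ alone, such that, if $v+1/\log N\le\tau^2\le\log N$ and $N\ge N_0$,*

$$d_{TV}\big(\mathcal L(S^*),\mathrm N(\theta,\tau^2)\big)\le CN^{-J/4},\qquad E(S^*-S)^2\le4(\tau^2-v). \tag{4}$$

*The constants $C$ and $N_0$ depend only on $J$ and $(c_p)$.*

*Proof.* We shall estimate the $\mathrm N(\theta,\tau^2)$ density almost without bias, show that the estimate is almost a probability density, and sample from it. Here *negligible* means $O(N^{-M})$ for every $M$.

For $y\in\mathbb R^J$ let $U_l(y)$ be the average of the products $y_{j_1}\cdots y_{j_l}$ over $j_1<\dots<j_l$, with $U_0=1$. Put $\ell=N^{1/100}$, $u_N=N^{1/10}$ and

$$P_i(z)=\sum_{l=0}^J\frac{z^l}{l!}\,U_l(Y_{i1}-\bar Y_i,\dots,Y_{iJ}-\bar Y_i),$$

$$A(u)=e^{-\tau^2u^2/2}\prod_{i=1}^NP_i(\mathrm iu/\sqrt N),\qquad Q(x)=\frac1{2\pi}\int_{-u_N}^{u_N}e^{-\mathrm iux}A(u)\,du.$$

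The function $Q$ is real. Draw $\Xi$ from the density on $[-\ell,\ell]$ proportional to $\max(Q,0)$, taking $\Xi=0$ if there is none. Set $S^*=S+\Xi$.

*Step 1.* We first compute the mean of $Q(y-S)$. Adding a constant $b$ to all coordinates gives $U_l(y+b)=\sum_r\binom lrU_r(y)b^{l-r}$. Hence, for $1\le l\le J$, the coefficient of $z^l$ in $e^{z(\bar Y_i-\mu_i)}P_i(z)$ is $U_l(Y_{i1}-\mu_i,\dots,Y_{iJ}-\mu_i)/l!$, which has mean zero. By Taylor's theorem and the moment bounds,

$$E\big[e^{z(\bar Y_i-\mu_i)}P_i(z)\big]=1+O(|z|^{J+1})\quad\text{for imaginary }z,\ |z|\le1.$$

Multiplying over $i$, we get for real $|u|\le u_N$

$$E\big[e^{\mathrm iuS}A(u)\big]=e^{\mathrm iu\theta-\tau^2u^2/2}\big(1+O(N^{1-0.4(J+1)})\big).$$

Thus, with $\phi_\tau$ the $\mathrm N(0,\tau^2)$ density, uniformly in $y$,

$$EQ(y-S)=\phi_\tau(y-\theta)+O(N^{0.7-0.4J}). \tag{5}$$

Let $s_i^2$ be the unbiased sample variance of row $i$. In $P_i$ we have $U_1=0$ and $U_2=-s_i^2/J$. So for real $|u|\le u_N$,

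$$E|P_i(\mathrm iu/\sqrt N)|^2=1+\frac{u^2\operatorname{Var}Y_{i1}}{JN}+O(|u|^3N^{-3/2}).$$

It follows that $E|A(u)|^2\le Ce^{-(\tau^2-v)u^2}\le C$, and therefore

$$\|Q(y-S)\|_2\le Cu_N. \tag{6}$$

*Step 2.* Put $\hat v=(NJ)^{-1}\sum s_i^2$, which has mean $v$, and put $\eta=\tau^2-v$, $\hat\eta=\tau^2-\hat v$. By the inequalities of Rosenthal and Markov, the event

$$\mathcal E=\Big\{\max_{i,j}|Y_{ij}-\mu_i|\le\ell,\quad |S-\theta|\le\ell/2,\quad |\hat\eta-\eta|\le\eta/2\Big\}$$

fails with negligible probability. In this step we work on $\mathcal E$. For complex $|u|\le2u_N$,

$$\log P_i(\mathrm iu/\sqrt N)=\frac{u^2s_i^2}{2JN}+O\big((u_N\ell/\sqrt N)^3\big),$$

and so

$$A(u)=e^{-\hat\eta u^2/2}\big(1+O(N^{-1/6})\big). \tag{7}$$

Let $|x|\le\ell$, so that $|x|/\hat\eta\le u_N/2$. Move the path in the definition of $Q(x)$ to $\operatorname{Im}u=-x/\hat\eta$, and use

$$-\mathrm iux-\frac{\hat\eta u^2}2=-\frac{\hat\eta}2\Big(u+\frac{\mathrm ix}{\hat\eta}\Big)^2-\frac{x^2}{2\hat\eta}.$$

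On the two vertical sides the integrand is at most $2e^{-x^2/(2\hat\eta)}e^{-3\hat\eta u_N^2/8}$ in modulus. Applying (7) on the horizontal side, we obtain

$$Q(x)=(1+o(1))\,\phi_{\sqrt{\hat\eta}}(x)>0\quad\text{uniformly in }|x|\le\ell. \tag{8}$$

Next,

$$\int_{-\ell}^\ell Q=\frac1{2\pi\mathrm i}\int_{-u_N}^{u_N}\big(e^{\mathrm iu\ell}-e^{-\mathrm iu\ell}\big)\frac{A(u)}u\,du.$$

Let $\mathcal C_\pm$ be the polygonal paths through $-u_N$, $-u_N\pm\mathrm i$, $u_N\pm\mathrm i$, $u_N$. The integrand is entire, so we may integrate along $\mathcal C_-$. There the term with $e^{-\mathrm iu\ell}$ is negligible by (7). Moving the other term to $\mathcal C_+$, where it is negligible, produces the residue $A(0)=1$. Hence $\int_{-\ell}^\ell Q-1$ is negligible.

*Step 3.* By Step 2, on $|y-\theta|\le\ell/2$ the law of $S^*$ dominates the measure with density $E[Q(y-S)1_{\mathcal E}]$, up to a negligible relative error. By (5), (6) and the Cauchy–Schwarz inequality, this density is $\phi_\tau(y-\theta)+O(N^{0.7-0.4J})$. The normal mass outside the interval is negligible. So the total variation distance is $O(N^{0.71-0.4J})=O(N^{-J/4})$.

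Finally, (8) gives $E\Xi^2\le3\eta+\ell^2P(\mathcal E^c)\le4\eta$. q.e.d.

**Theorem 1.** *Assume Condition I and let $\omega_n\to\infty$. There are randomized estimators $\hat T_n$ and $\hat\sigma_n>0$ such that, for every $s>s_0$ and $L<\infty$, the following hold uniformly in $f\in\mathcal F(s,L)$.*

*a) $\sqrt n(\hat T_n-T(f))=Z_n(f)+o_p(1)$ and $\hat\sigma_n=\sigma(f)+o_p(1)$.*

*b) There are random variables $b_n$, independent of $G$ and with $|b_n|\le\omega_n\rho_n(s)$ for large $n$, such that for every $M$*

$$d_{TV}\Big(\mathcal L\big(\sqrt n(\hat T_n-T(f))/\hat\sigma_n\big),\ \mathcal L(G+b_n)\Big)=O(n^{-M}). \tag{9}$$

*Moreover, for given $s$, $L$ and $M$ there are estimators that satisfy (9) with $|b_n|\le C\rho_n(s)$ and $\hat\sigma_n=O_p(1)$.*

*Proof.* Fix an integer $q>s_0$. Until the last step we assume $s_0<s\le q$ and $L\le q$. We use a parameter $\omega\in[\omega_0,\log n]$, where $\omega_0$ is a large constant, and put

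$$\lambda=\omega^{-1/4},\qquad t=s-k.$$

Note that $t>k$. Throughout, $n$ is large. Constants depend only on $\Lambda,k,d,q$ and the order of the moment under consideration.

Let $K^0$ be a smooth even kernel supported in $[-1/2,1/2]^d$, with integral one and vanishing moments of orders $1,\dots,q$. Put $K=2K^0-K^0*K^0$ and $K_h=h^{-d}K(\cdot/h)$, and write $K_hg$ for $K_h*g$. If $W$ is supported in a fixed bounded set and $h\le1$, then

$$\Big|\int W(g-K_hg)\Big|=\Big|\int(W-K^0_hW)(g-K^0_hg)\Big|\le Ch^{2t}\|W\|_{C^t}\|g\|_{C^t}. \tag{10}$$

*Step 1. The pilot estimator.* Let $\hat f$ be the kernel density estimator based on $\lfloor\lambda n\rfloor$ observations, with kernel $K$ and bandwidth $h_0=n^{-1/(8(q+1+d))}$. At each point, the derivatives of $\hat f-K_{h_0}f$ of order at most $q+1$ have $L_p$ norm $O(n^{-1/3})$ for every $p$. By the Sobolev embedding and Markov's inequality, the event

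$$\mathcal E_n=\{\|\hat f-K_{h_0}f\|_{C^q}\le n^{-1/4}\}$$

fails with probability $O(n^{-M})$ for every $M$. From now on we condition on a pilot sample in $\mathcal E_n$.

Put $g=f-\hat f$ and $c=d/(32(q+1+d))$. Since $s-2k>d/4$,

$$\|\hat f\|_{C^s}+\|g\|_{C^s}\le C,\qquad \|g\|_{C^{2k}}\le Cn^{-c}. \tag{11}$$

Consequently $\hat\psi=\psi_{\hat f}$ and $\tilde\sigma^2=\max\{0,\int\hat\psi^2\hat f-(\int\hat\psi\hat f)^2\}$ satisfy

$$\|\hat\psi-\psi_f\|_{C^0}+|\tilde\sigma^2-\sigma^2(f)|\le Cn^{-c}. \tag{12}$$

*Step 2. The bias.* Set

$$c_1=\frac c{2q},\qquad h=(\omega/n)^{1/\kappa},\qquad h_1=n^{c_1}h,\qquad l_0=\lceil2q/c\rceil.$$

Since $\kappa<4q$, we have $h_1\to0$. Expand $\Lambda(x,D\hat f+Dg)$ to order $l_0$ in $Dg$. By (11) the remainder is $O(n^{-2q})=O(h^{2t})$. Up to this error, $T(f)$ equals $T(\hat f)+\int\hat\psi g$ plus a finite sum of *monomials* $B(g,\dots,g)$, where

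$$B(g_1,\dots,g_l)=\int w\prod_{r=1}^lD_{a_r}g_r,\qquad 2\le l\le l_0.$$

Each weight $w$ is smooth, is determined by $\hat f$, is supported in a fixed bounded set, and has $\|w\|_{C^t}\le C$.

Let $\theta_n$ be obtained from this expansion by replacing $g$ with $K_hg$ in the monomials of degree two, and with $K_{h_1}g$ in those of higher degree. Make the replacement one argument at a time. Since $D_a$ commutes with convolution, each change is an integral as in (10), with $D_ag$ in place of $g$ and with $W$ equal to $w$ times $l-1$ factors.

By (11) each factor has $C^t$ norm $O(1)$ and sup norm $O(n^{-c})$. The product inequality (A1) gives $\|W\|_{C^t}\le C$ if $l=2$, and $\|W\|_{C^t}\le Cn^{-c}$ if $l\ge3$. As $n^{-c}h_1^{2t}\le h^{2t}$, we conclude that

$$\sqrt n\,|\theta_n-T(f)|\le C\sqrt n\,h^{2t}=C\omega^{2t/\kappa}\rho_n. \tag{13}$$

*Step 3. An unbiased estimator of $\theta_n$ made of independent pieces.* By a *Poisson sample of size $m$* we mean the first $\nu$ observations of a reserved block of $2m$, where $\nu$ is an independent Poisson variable with mean $m$. We shall always have $m\ge n^{9/10}$, so the probability that some block is exhausted is exponentially small. We may therefore analyse the estimator as if the blocks were infinite. The samples are then independent Poisson processes with intensity $mf$.

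For $b\in\{h,h_1\}$ such a sample gives

$$\hat g=\frac1m\sum_{r\le\nu}K_b(\cdot-X_r)-K_b\hat f=K_bg+\xi,\qquad E\xi=0.$$

With $l$ independent samples, $B(\hat g_1,\dots,\hat g_l)$ is unbiased for $B(K_bg,\dots,K_bg)$.

Call a monomial *local* if it has degree two and $a_1,a_2\ne*$. These will be split in space. Take a smooth $\chi$ supported in $(-1,1)^d$ whose integer translates sum to one. Let $R=\lfloor n^{c_1/2}\rfloor$ and $\chi_i(x)=\chi(Rx-i)$, $i\in\mathbb Z^d$. Keep $N\asymp R^d$ indices $i$, so that $\sum\chi_i=1$ on the support of the weights. Note that $N=O(n^c)$ and $Rh\to0$. Fix $J\ge5$ with $N^{-J/4}=O(n^{-q-1})$.

For each $i$ and each $j\le J$ define three statistics, using three disjoint parts of the remaining data.

* $V_{ij}$ is the sum of the estimators of the local monomials, with $w$ replaced by $w\chi_i$. For each $j$ and each residue class of $i$ modulo $3\mathbb Z^d$ we use one pair of Poisson samples of size $m_1\asymp\lambda n$.
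* $H_{ij}$ is the sum of the estimators of the other monomials. It has its own $l_0$ Poisson samples of size $m_2\asymp\lambda n/N$.
* $A_{ij}$ is the average of $\hat\psi-\int\hat\psi\hat f$ over its own block of $m_3=\lfloor(1-3\lambda)n/(NJ)\rfloor$ observations.

The constants in $m_1$ and $m_2$ are chosen so that each of the first two parts uses at most $\lambda n$ observations. Set

$$Y_{ij}=\sqrt{n/N}\,\big\{T(\hat f)+A_{ij}+H_{ij}+NV_{ij}\big\}.$$

The statistic $V_{ij}$ uses only sample points within sup-distance $h$ of the support of $\chi_i$. Within a residue class these regions are disjoint. Since the samples are Poisson processes, all the $Y_{ij}$ are independent. Their laws do not depend on $j$, and the sum $S$ of Proposition 1 has $ES=\sqrt n\,\theta_n$.

*Step 4. Moments.* Let $\zeta$ be a random function, independent of a Poisson sample of size $m$. Suppose that on $[0,1]^d$ it vanishes outside a non-random set of measure at most $\delta$, where $m\delta\ge1$. Apply (A2) conditionally on $\zeta$, and then Minkowski's inequality. For even $p$ this gives

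$$\Big\|\frac1m\sum_{r\le\nu}\zeta(X_r)-\int\zeta f\Big\|_p\le C\sqrt{\delta/m}\ \sup_x\|\zeta(x)\|_p. \tag{14}$$

In particular,

$$\|\partial^\alpha\xi(x)\|_p\le C(mb^{d+2|\alpha|})^{-1/2}\qquad\text{if }|\alpha|\le2k\text{ and }mb^d\ge1, \tag{15}$$

$$\|\partial^\alpha D_*\xi(x)\|_p\le Cm^{-1/2}b^{-k}\le Cn^{-1/5}\qquad\text{if }|\alpha|\le k. \tag{16}$$

Now let $W$ be a smooth random function, independent of $\xi$ and supported in a non-random cube of volume $\delta$, where $\max(b^d,1/m)\le\delta\le C$. Integration by parts and (14), with $\zeta=\pm K_b\partial^aW$, give for $a\ne*$

$$\Big\|\int W\,D_a\xi\Big\|_p\le C\sqrt{\delta/m}\ \sup_x\max_{|\alpha|\le k}\|\partial^\alpha W(x)\|_p. \tag{17}$$

By Fubini's theorem the same bound holds for $a=*$, with $\delta$ replaced by $1$.

A centred monomial estimator equals

$$\sum_{r=1}^lB(K_bg,\dots,K_bg,\xi_r,\hat g_{r+1},\dots,\hat g_l).$$

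We apply (17) to each summand, with $W$ the product of the weight and the $l-1$ other factors. The derivatives of $W$ are bounded by the Leibniz rule and Hölder's inequality. There are three cases.

If $l\ge3$, then $m_2h_1^\kappa\ge n^{c_1/2}$. By (11), (15) and (16), the derivatives of order at most $k$ of each factor are $O(n^{-c_1/4})$ in every $L_p$.

If $l=2$ and the monomial is not local, order its arguments so that $a_2=*$. The other factor is then $D_*\hat g_2$ or $D_{a_1}K_hg$. By (11) and (16), its derivatives of order at most $k$ are $O(n^{-c})$ in every $L_p$. These two cases give

$$\|H_{ij}-EH_{ij}\|_p\le Cm_2^{-1/2}n^{-c_1/4}.$$

For a local monomial we have $\delta\asymp1/N$ and $m_1h^\kappa\asymp\lambda\omega$, so (15) applies if $\omega_0$ is large. A derivative that falls on $\chi_i$ costs a factor $R\le1/h$. Hence

$$\|V_{ij}-EV_{ij}\|_p\le C(Nm_1)^{-1/2}\big\{(\lambda\omega)^{-1/2}+R^kn^{-c}\big\}.$$

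Now $R^kn^{-c}\le n^{-c/2}$, $\lambda^{-1}\omega^{-1/2}=\lambda$ and $\omega\le\log n$. Therefore

$$\sqrt{n/N}\ \big\|H_{ij}+NV_{ij}-E(H_{ij}+NV_{ij})\big\|_p\le C\lambda. \tag{18}$$

Also $\sqrt{n/N}\,\|A_{ij}-EA_{ij}\|_p\le C$, so the moment hypothesis of Proposition 1 holds.

*Step 5. The estimators.* Let $Z_n'$ be $\sqrt n$ times the average of $\psi_f-E_f\psi_f(X_1)$ over the $NJm_3$ observations used in the $A_{ij}$. By (12), (18) and independence,

$$\|S-\sqrt n\,\theta_n-Z_n'\|_2\le C\lambda,$$

and so $v=\operatorname{Var}S=\sigma^2(f)+O(\lambda)$. Put $\hat\sigma_n^2=\tau^2=\tilde\sigma^2+\sqrt\lambda$, a function of the pilot sample. If $\omega_0$ is large, then $\sqrt\lambda/2\le\tau^2-v\le2\sqrt\lambda$, and Proposition 1 applies. Define $\hat T_n=S^*/\sqrt n$.

Let $b_n=\sqrt n(\theta_n-T(f))/\hat\sigma_n$ on $\mathcal E_n$, and $b_n=0$ otherwise. Integrating over the pilot sample, we find that the distance in (9) is $O(n^{-q-1})$. By (13),

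$$|b_n|\le C\omega^{2q+1}\rho_n.$$

Taking $\omega=\omega_0$ and $q$ large proves the last assertion of the theorem.

Unconditionally, $E(Z_n'-Z_n(f))^2\le C\lambda$. Together with (4) and (12), this shows that, uniformly in $s$ and $f$,

$$|\sqrt n(\hat T_n-\theta_n)-Z_n(f)|+|\hat\sigma_n-\sigma(f)|=O_p(\lambda^{1/4}). \tag{19}$$

It remains to remove $q$. We may assume $\omega_n\le\log n$. For each $q$ use the construction with $\omega=\omega_n^{1/(4q+2)}$. There are increasing integers $n_q$ such that, for $n\ge n_q$, $s\in(s_0,q]$ and $f\in\mathcal F(s,q)$:

* the distance in (9) is at most $n^{-q}$;
* on $\mathcal E_n$, both $|b_n|$ and the left side of (13) are at most $\omega_n\rho_n(s)$;
* with probability at least $1-1/q$, $\mathcal E_n$ occurs and the left side of (19) is at most $1/q$.

Use the $q$th construction for $n_q\le n<n_{q+1}$. Since $\omega_n\rho_n(s)\to0$ for each $s>s_0$, a) and b) follow. q.e.d.

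## 3 Lower bounds for tests and confidence intervals

Fix $s>s_0$, $L$ and a level $\gamma\in(0,1)$. The lower bounds hold near every density $f_0$ at which $T$ is regular and is not linear in the derivatives of top order.

**Condition II.** The density $f_0\in\mathcal F(s,L)$ satisfies $\|f_0\|_{C^s}<L$ and $\sigma(f_0)>0$. For some $x_0$ with $f_0(x_0)>0$, the polynomial

$$\mathsf p(\xi)=\sum_{|\alpha|=|\beta|=k}\Lambda_{\alpha\beta}(x_0,Df_0(x_0))\,\xi^{\alpha+\beta}$$

is not identically zero.

Fix $\delta_0>0$, as small as desired, with $\|f_0\|_{C^s}+\delta_0\le L$, and put

$$\mathcal U=\{f\in\mathcal F(s,L):\|f-f_0\|_{C^s}\le\delta_0\}.$$

A test is a statistic $\varphi_n$ with values in $[0,1]$. Its *size error* for the hypothesis $T(f)=t_n$ is

$$\Delta_n=\sup\{|E_f\varphi_n-\gamma|:f\in\mathcal U,\ T(f)=t_n\}.$$

The idea is that rapid oscillations can move $\sqrt n\,T(f)$ by about $\rho_n$ while hardly affecting the data. If we cancel this move by a smooth perturbation, we obtain a null density that the test treats like a local alternative. Since $\rho_n$ can be any negative power of $n$, the cancellation has to be exact.

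**Proposition 2.** *Assume Conditions I and II. There is a smooth function $u$, compactly supported in $\{f_0>0\}$, with $\int u=0$ and $\int\psi_{f_0}u=1$, and for each $m\ge1$ there are constants $0<c<C$, with the following property.*

*Let $f_n\in\mathcal U$ satisfy $\|f_n-f_0\|_{C^s}\to0$, let $\varphi_n$ be tests with size error $\Delta_n$ for $T(f)=T(f_n)$, and fix $\omega>0$. Then there are polynomials $\pi_n(\theta,z)$ and real numbers $\mu_n$, with $c\le|\mu_n|\le C$ for large $n$, such that:*

*(i) $\pi_n(\theta,0)=E_{f_n+\theta u/\sqrt n}\,\varphi_n$ whenever the subscript is a density;*

*(ii) for every $A>0$ and large $n$, $|\pi_n(\theta,z)|\le e^{CA^2}$ for complex $|\theta|,|z|\le A$;*

*(iii)*
$$\big|(\mu_n\partial_\theta+\sqrt\omega\,\partial_z)^m\pi_n(0,0)\big|\le C\,\omega^{-2m(s-k)/\kappa}\,\frac{\Delta_n}{\rho_n^m}+o(1);$$

*(iv) if $f_n=f_0$ and $\varphi_n-1\{Z_n(f_0)\in I\}\to0$ in $P_{f_0}$–probability for an interval $I$, then $\pi_n(\theta,z)$ converges, with all its derivatives, to $P(\theta+\sigma(f_0)G\in I)$.*

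*Proof. Step 1. The smooth direction.* Let $O_1$ be the set of points of $\{f_0>0\}$ that are smaller than $x_0$ in every coordinate, and let $O_2=\{f_0>0\}\setminus\{x\le x_0\}$. These sets are open, their union is dense in $\{f_0>0\}$, and both have $x_0$ as a limit point. Since $\psi_{f_0}$ is continuous and $\sigma(f_0)>0$, it cannot be constant on each of them.

So we can choose $u$ with the stated properties and with support in one of the two sets. In either case both $u$ and $D_*u$ vanish near $x_0$. Hence $Du=0$ on a small closed cube $\mathcal B\subset\{f_0>0\}$ centred at $x_0$.

*Step 2. The oscillations.* For smooth compactly supported $\Psi$ and $e=\partial_1\cdots\partial_d\Psi$, Plancherel's formula gives

$$\mathcal Q(e):=\sum_{|\alpha|=|\beta|=k}\Lambda_{\alpha\beta}(x_0,Df_0(x_0))\int\partial^\alpha e\,\partial^\beta e=(2\pi)^{-d}\int\mathsf p(\xi)\,\xi_1^2\cdots\xi_d^2\,|\hat\Psi(\xi)|^2d\xi.$$

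The polynomial in the last integral is even, homogeneous and non-zero. So $\mathcal Q(e)\ne0$ if $\Psi$ is a bump times a cosine of high frequency in a suitable direction.

After a dilation, $m+1$ translates of $\Psi$ have disjoint supports in $(0,1)^d$. Let $e^{(0)},\dots,e^{(m)}$ be the corresponding translates of $e$. For $\vartheta$ in the unit sphere $S^m$ put $e_\vartheta=\sum\vartheta_le^{(l)}$, so that $\mathcal Q(e_\vartheta)=\mathcal Q(e)$.

Let $h=(\omega/n)^{1/\kappa}$, and consider the cells $x_j+h(0,1)^d$ of a regular grid that lie in $\mathcal B$. Their number is of order $h^{-d}$. Put

$$e_{j,\vartheta}(x)=h^ke_\vartheta\Big(\frac{x-x_j}h\Big),\qquad q_{j,\vartheta}(r)=T(f_n+re_{j,\vartheta})-T(f_n).$$

The vector $De_{j,\vartheta}$, including its $*$ component, is bounded and supported in the $j$th cell. Apart from the derivatives of order $k$, its components are $O(h)$. Hence every derivative of $q_{j,\vartheta}$ is $O(h^d)$ on $[-1,1]$. Also, if $\mathcal B$ is small enough and $n$ is large,

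$$1/2\le q_{j,\vartheta}''(0)\big/\big(h^d\mathcal Q(e)\big)\le2. \tag{20}$$

Let $y_n=c_2h^{2(s-k)}$, with $c_2>0$ to be chosen, and let $r_l=\sqrt{ly_n}$ for $0\le l\le m$. The map

$$\vartheta\mapsto\big(q_{j,\vartheta}(r_l)-q_{j,\vartheta}(-r_l)\big)_{l=1}^m$$

from $S^m$ to $\mathbb R^m$ is continuous and odd. By the Borsuk–Ulam theorem it has a zero $\vartheta_j$. Write $e_j$ and $q_j$ for the corresponding functions. Then

$$q_j(r_l)=q_j(-r_l),\qquad0\le l\le m. \tag{21}$$

*Step 3. Exact null densities.* Define

$$\Gamma_n(y)=\frac12\sum_j\{q_j(\sqrt y)+q_j(-\sqrt y)\},\qquad H_n(x)=T(f_n+xu)-T(f_n).$$

If $g$ is even and smooth, the derivative of $g(\sqrt y)$ is $g_1(\sqrt y)$, where $g_1(r)=\frac12\int_0^1g''(wr)dw$ is again even and smooth. It follows that each derivative of $\Gamma_n$ is bounded on $[0,1]$, uniformly in $n$. The same is true of $H_n$ near $0$, and $H_n'(0)\to1$.

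So $\chi_n(y)=H_n^{-1}(-\Gamma_n(y))$ is defined on a fixed interval $[0,y_0]$, vanishes at $0$, and has each derivative bounded uniformly in $n$. Put $\mu_n=\chi_n'(0)$. By (20), $c\le|\mu_n|\le C$ for large $n$, with constants that do not depend on $\omega$.

For signs $\epsilon=(\epsilon_j)$ and $0\le l\le m$ let

$$f_{l,\epsilon}=f_n+\chi_n(ly_n)\,u+r_l\sum_j\epsilon_je_j.$$

The last term has $C^s$ norm at most $Cr_lh^{k-s}\le\delta_0/2$, for a small $c_2$ that does not depend on $\omega$. The perturbations integrate to zero, tend to zero uniformly, and are supported where $f_0$ is bounded below. So $f_{l,\epsilon}\in\mathcal U$ for large $n$. Since $Du$ and the $De_j$ have disjoint supports, (21) gives

$$T(f_{l,\epsilon})=T(f_n)+H_n(\chi_n(ly_n))+\Gamma_n(ly_n)=T(f_n). \tag{22}$$

*Step 4. The power function.* Let the signs be independent and symmetric. With $r^2=z/\sqrt{n\omega}$ define

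$$\mathsf L_n(\theta,z)=E_\epsilon\prod_{i=1}^n\Big\{1+\frac{\theta u(X_i)/\sqrt n+r\sum_j\epsilon_je_j(X_i)}{f_n(X_i)}\Big\},\qquad\pi_n(\theta,z)=E_{f_n}[\varphi_n\mathsf L_n(\theta,z)].$$

These expressions are even in $r$, so they are polynomials in $(\theta,z)$, and (i) holds.

Put $d_j=\int e_j^2/f_n$. Then $d_j\le Ch^{2k+d}$ and $\sum d_j^2\le Ch^\kappa=C\omega/n$. For bounded complex $\theta,z$ and large $n$, the base of the power below is positive, and

$$E_{f_n}|\mathsf L_n|^2=E_{\epsilon,\epsilon'}\Big(1+\frac{|\theta|^2}n\int\frac{u^2}{f_n}+|r|^2\sum_j\epsilon_j\epsilon_j'd_j\Big)^n\le e^{C|\theta|^2}\prod_j\cosh(n|r|^2d_j)\le e^{C(|\theta|^2+|z|^2)}. \tag{23}$$

This proves (ii). By Cauchy's estimates, the derivatives of $\pi_n$ are also locally bounded.

To prove (iii), put

$$\theta_n(z)=\sqrt n\,\chi_n\big(z/\sqrt{n\omega}\big),\qquad z_n=\sqrt{n\omega}\,y_n=c_2\,\omega^{1/2+2(s-k)/\kappa}\rho_n.$$

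Then $z_n\to0$, $\theta_n'(0)=\mu_n/\sqrt\omega$, and the higher derivatives of $\theta_n$ are $O(n^{-1/2})$. By (22), the real function $z\mapsto\pi_n(\theta_n(z),z)$ is within $\Delta_n$ of $\gamma$ at $0,z_n,\dots,mz_n$. So its $m$th difference over these points is at most $2^m\Delta_n$ in absolute value.

This difference equals $z_n^m$ times the $m$th derivative at some point of $[0,mz_n]$. By the chain rule, that derivative is

$$(\mu_n\omega^{-1/2}\partial_\theta+\partial_z)^m\pi_n(0,0)+o(1),$$

and (iii) follows.

To prove (iv), take real $\theta$ and $z\ge0$. By (23), we may replace $\varphi_n$ by $1\{Z_n(f_0)\in I\}$ with error $o(1)$. Under the density $f_0+\theta u/\sqrt n+r\sum\epsilon_je_j$, the statistic $Z_n(f_0)$ is a normalized sum of bounded i.i.d. variables. Its variance tends to $\sigma^2(f_0)$ uniformly in $\epsilon$, and its mean is

$$\theta+\sqrt n\,r\sum_j\epsilon_j\int\psi_{f_0}e_j.$$

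The second term has mean zero and variance at most $Cnr^2h^{2k+d}=Czh^{d/2}\to0$. By the central limit theorem, $\pi_n(\theta,z)\to P(\theta+\sigma(f_0)G\in I)$. An entire function on $\mathbb C^2$ is determined by its values on $\mathbb R\times[0,\infty)$, so (ii) and Montel's theorem give (iv). q.e.d.

The first consequence is that an accurate size forces a flat power function.

**Theorem 2.** *Assume Conditions I and II. Let $\varphi_n$ be tests with size error $\Delta_n$ for $T(f)=t_n$. Let $g_n\in\mathcal U$ satisfy $\|g_n-f_0\|_{C^s}\to0$ and $\sqrt n(T(g_n)-t_n)\to\theta\in\mathbb R$. If $\Delta_n=o(\rho_n^m)$ for an integer $m\ge1$, then*

$$\limsup_n|E_{g_n}\varphi_n-\gamma|\le C|\theta|^{m+1}, \tag{24}$$

*where $C$ does not depend on the tests, on $(t_n)$ or on $(g_n)$. If $\Delta_n=O(n^{-M})$ for every $M$, in particular if the tests are exactly similar, then $E_{g_n}\varphi_n\to\gamma$.*

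*Proof.* Since $\int\psi_{f_0}u=1$, there are $\theta_n\to\theta$ such that $f_n=g_n-\theta_nu/\sqrt n$ satisfies $T(f_n)=t_n$. Apply Proposition 2 to $f_n$, with each $l\le m$ in place of $m$. By (ii), (iii) and Cauchy's estimates,

$$\limsup_n|\partial_\theta^l\pi_n(0,0)|\le C\sqrt\omega\qquad\text{for }\omega\le1.$$

By (i), $\pi_n(\cdot,0)$ depends on neither $\omega$ nor $l$. So its derivatives of orders $1,\dots,m$ at $0$ tend to zero, while $\pi_n(0,0)\to\gamma$. As $E_{g_n}\varphi_n=\pi_n(\theta_n,0)$, the Taylor series and (ii) give, for every $A>|\theta|$,

$$\limsup_n|E_{g_n}\varphi_n-\gamma|\le e^{CA^2}\sum_{l>m}(|\theta|/A)^l,$$

with $C$ independent of $m$. Taking $A=2$ gives (24) for $|\theta|\le1$, and for $|\theta|>1$ it is trivial. Letting $m\to\infty$ gives the last assertion. q.e.d.

The exponent in (24) is exact. Choose $\varphi:\mathbb R\to[0,1]$ such that $\varphi-\gamma$ is orthogonal, under the normal law, to the Hermite polynomials of degree at most $m$ but not to that of degree $m+1$. Apply Theorem 1 with $\omega_n=\log n$. The test $\varphi(\sqrt n(\hat T_n-t_n)/\hat\sigma_n)$ has size error $O((\omega_n\rho_n)^{m+1})=o(\rho_n^m)$. Near $\theta=0$, its limiting power differs from $\gamma$ by exactly the order $|\theta|^{m+1}$.

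We now turn to confidence intervals of nominal level $\gamma$, possibly randomized. The *coverage error* of $I_n$ over a set of densities is the supremum of $|P_f(T(f)\in I_n)-\gamma|$ over that set. A one-sided interval $(-\infty,U_n]$ is *efficient at $f$* if, under $f$,

$$\sqrt n(U_n-T(f))=Z_n(f)+\Phi^{-1}(\gamma)\sigma(f)+o_p(1).$$

A two-sided interval is efficient at $f$ if its endpoints satisfy the same relation with $\pm\Phi^{-1}((1+\gamma)/2)$ in place of $\Phi^{-1}(\gamma)$. This covers every method that agrees to first order with the efficient Wald interval, whatever higher order corrections it makes.

**Theorem 3.** *Assume Conditions I and II, and let $\varepsilon_n>0$.*

*a) There is a one-sided interval, efficient at every $f\in\mathcal F(s,L)$ and with coverage error $O(\varepsilon_n)$ over $\mathcal F(s,L)$, if and only if $\varepsilon_n/\rho_n\to\infty$.*

*b) There is such a two-sided interval if and only if $\varepsilon_n/\rho_n^2\to\infty$.*

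*c) There is a one-sided interval with $U_n=T(f)+O_p(n^{-1/2})$ and coverage error $O(\rho_n)$ over $\mathcal F(s,L)$. If any one-sided interval has coverage error $o(\rho_n)$ over $\mathcal U$ along a subsequence, then $\sqrt n|U_n-T(f_0)|\to\infty$ in $P_{f_0}$–probability along that subsequence.*

*In a) and b), necessity uses only efficiency at $f_0$ and the coverage error over $\mathcal U$.*

*Proof.* Consider the Wald intervals built from $\hat T_n$ and $\hat\sigma_n$. A shift $b$ changes the normal probability of a half-line by $O(|b|)$, and that of a symmetric interval by $O(b^2)$. So Theorem 1 gives sufficiency in a) with $\omega_n=\varepsilon_n/\rho_n$, and in b) with $\omega_n=\sqrt{\varepsilon_n}/\rho_n$. Its last assertion gives the first part of c).

For necessity in a) and b), let $\varphi_n$ be the conditional probability, given the data, that $T(f_0)\in I_n$. Its size error $\Delta_n$ is at most the coverage error. By efficiency, Proposition 2(iv) applies, with $I$ a half-line in a) and a symmetric bounded interval in b).

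The limit $\pi(\theta)$ does not depend on $z$. It has $\pi'(0)\ne0$ in the first case and $\pi''(0)\ne0$ in the second. With $m=1$ and $m=2$ respectively, (iii) gives

$$\liminf_n\Delta_n/\rho_n^m\ge c'\,|\pi^{(m)}(0)|\,\omega^{2m(s-k)/\kappa},$$

where $c'>0$ does not depend on $\omega$. Let $\omega\to\infty$.

For the second part of c) we work along the subsequence, to which the proof of Theorem 2 applies unchanged. Fix $A>0$, $|x|\le A$ and $0<\eta<1$. Choose $g_n=f_0+\theta_nu/\sqrt n$, with $\theta_n\to x$, such that $T(g_n)=T(f_0)+x/\sqrt n$. Put

$$t_n=T(f_0)+\frac{x+\eta}{\sqrt n},\qquad\mathcal A_n=\{x\le\sqrt n(U_n-T(f_0))<x+\eta\}.$$

The test $1\{U_n\ge t_n\}$ has size error $o(\rho_n)$ for $T(f)=t_n$, and $P_{g_n}(U_n\ge T(g_n))\to\gamma$. So Theorem 2 gives $\limsup P_{g_n}(\mathcal A_n)\le C\eta^2$.

Since $\int f_0^4/g_n^3\le1+C\theta_n^2/n$, Hölder's inequality yields

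$$\limsup_nP_{f_0}(\mathcal A_n)\le\limsup_n\Big(\int f_0^4/g_n^3\Big)^{n/4}P_{g_n}(\mathcal A_n)^{3/4}\le C_A\,\eta^{3/2}.$$

Cover $[-A,A]$ by $O(1/\eta)$ intervals $[x,x+\eta)$ and let $\eta\to0$. We get $P_{f_0}(\sqrt n|U_n-T(f_0)|\le A)\to0$. q.e.d.

**Remark 1.** Theorem 3 does not require external randomization. The construction uses at most $n'=\lfloor n^{1/4}\rfloor$ auxiliary variables, namely the Poisson counts and $\Xi$. Set aside $n'$ groups of $n'$ observations. Whatever $f$ is, the ordering of the first coordinates within a group is uniform on $n'!$ values. Generating the auxiliary variables from these by quantile transforms changes coverage probabilities by $O(n^2/n'!)$, and the loss of $O(\sqrt n)$ observations does not affect efficiency.

## 4 The functionals $T_1$, $T_2$ and $T_3$

Since $\kappa/4=k+d/4$, Theorem 3 has the following consequence.

**Corollary 1.** *Under Conditions I and II, let $j>0$. Efficient intervals can have one-sided coverage error $O(n^{-j/2})$, or two-sided coverage error $O(n^{-j})$, over $\mathcal F(s,L)$ if and only if*

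$$s>2k+\frac d4+j\Big(k+\frac d4\Big).$$

Let $d=1$ and $T(f)=\int(f^{(k)})^2$. Then $\mathsf p(\xi)=2\xi^{2k}$ and $\psi_f=2(-1)^kf^{(2k)}$. Suppose that $\sigma(f)=0$. Then $f^{(2k)}$ is constant on $\{f>0\}$, and by continuity at the left end of the support the constant is zero. This gives $T(f)=(-1)^k\int ff^{(2k)}=0$, which is impossible. So Condition II holds for $T_1$ and $T_3$ at every $f_0$ with $\|f_0\|_{C^s}<L$.

For $T_2$ with a smooth score function we have $k=0$ and $\mathsf p=2a'(F_0(x_0))$. If $a$ is not constant, Condition II holds at every such $f_0$ with $\sigma(f_0)>0$. The smoothness that is necessary and sufficient is therefore as follows.

| one-sided error | two-sided error | $T_2$, $T_3$ | $T_1$ |
|---|---|---|---|
| $O(n^{-1/2})$ | $O(n^{-1})$ | $s>1/2$ | $s>7/2$ |
| $O(n^{-1})$ | $O(n^{-2})$ | $s>3/4$ | $s>19/4$ |

For example, when $1/4<s\le1/2$, the integral $\int f^2$ can be estimated efficiently. Yet no efficient interval for it, bootstrapped or not, attains the order of accuracy that the plain normal approximation has for a mean.

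## 5 The choice of bandwidth

For $\int(f^{(k)})^2$, Theorem 4 of Giné & Mason (2008) allows a range of bandwidths whose lower end is $n^{-1/(4k+1)}$, up to a logarithm. Our estimator treats the quadratic term with $h=(\omega/n)^{1/(4k+d)}$, where $\omega\to\infty$ slowly. So the optimal coverage accuracy is obtained at the lower end of the range. This bandwidth involves neither $s$ nor any constant that has to be estimated, which is why adaptation costs nothing in Theorem 1.

Mean squared error leads to a different choice. Balancing the squared bias $h^{4(s-k)}$ against the second order variance $n^{-2}h^{-\kappa}$ gives $h\asymp n^{-2/(4s+d)}$. At that bandwidth the standardized bias bound $\sqrt n\,h^{2(s-k)}$ is of order $n^{-2(s-s_0)/(4s+d)}$, which is larger than $n^{-1/2}$ for every $s$. In contrast, $\rho_n(s)$ falls below any given power of $n$ once $s$ is large enough.

## 6 Conclusion

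We have found the exact limit on the coverage accuracy of efficient intervals for smooth integral functionals of a compactly supported density, its derivatives and its distribution function. The threshold $2k+d/4$ for efficient estimation is the first term of an arithmetic progression, whose later terms are the thresholds for the successive orders of accuracy. Our estimator was designed to establish what is attainable, and we make no claim about its performance in moderate samples. It would be interesting to know whether an iterated bootstrap of a simple kernel estimator reaches the same limit.

## Appendix

We collect here the standard results used above.

**Hölder norms** (Hörmander (1976), Appendix A). On a fixed cube, for $0<t\le q$,

$$\|g_1g_2\|_{C^t}\le C\big(\|g_1\|_{C^t}\|g_2\|_{C^0}+\|g_1\|_{C^0}\|g_2\|_{C^t}\big), \tag{A1}$$

where $C$ does not depend on $t$. Composition with a fixed smooth function maps bounded sets of $C^t$ to bounded sets, also uniformly in $t\le q$. We have also used that $\|D_*g\|_{C^t}\le C\|g\|_{C^t}$ for $g$ supported in a fixed cube. This holds because $D_*$ commutes with derivatives and translations.

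**Moment bounds** (Rosenthal (1970)). For independent centred variables $\xi_i$ and $p\ge2$,

$$E\Big|\sum\xi_i\Big|^p\le C_p\Big\{\Big(\sum E\xi_i^2\Big)^{p/2}+\sum E|\xi_i|^p\Big\}.$$

For a Poisson process with intensity $mf$, a bounded function $\zeta$ and even $p$, the corresponding inequality is

$$E\Big|\sum_{r\le\nu}\zeta(X_r)-m\int\zeta f\Big|^p\le C_p\Big\{\Big(m\int\zeta^2f\Big)^{p/2}+m\int|\zeta|^pf\Big\}. \tag{A2}$$

It follows from Hölder's inequality, since the $l$th cumulant of the sum is $m\int\zeta^lf$.

**The Borsuk–Ulam theorem** (Matoušek (2003), Theorem 2.1.1). Every continuous map $g:S^m\to\mathbb R^m$ with $g(-\vartheta)=-g(\vartheta)$ has a zero.
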